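\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\PV}{\mathcal{PV}_\infty}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathbb I}
\newcommand{\head}[1]{\medskip\noindent\textit{#1}\par\smallskip}
\newenvironment{proof}{\noindent\textsc{Proof}: }{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\large\bf Polynomial volume at all radii:\\ a non-planar surface and a smooth non-convex solid
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\small When the volume of the $r$-neighborhood of a compact set $S$ is a polynomial in $r$, the distances to $S$ from uniform points in a surrounding band follow a parametric model. In the plane, this can hold for all $r\geq0$ only if $S$ is convex. We give two constructions which show how little of this rigidity survives in ${\mathbb R}^3$.

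The first is a piecewise $C^1$ surface, branched like a honeycomb, whose convex hull has interior points and whose volume function equals that of a flat rectangle for every $r\geq0$. Thus a set with polynomial volume at all radii may occupy a zero fraction of its convex hull. The second shows that every convex body with interior points, other than a ball, has the same distance distributions as some non-convex solid with $C^\infty$ boundary. Balls are a true exception. As a consequence, distance data cannot be used to test convexity, to test planarity or to estimate the Euler characteristic in these classes, whatever the sample size and the band widths.}

\medskip
\noindent{\footnotesize {\bf AMS Subject Classification}: 52A38, 28A75, 62F10.}

\noindent{\footnotesize {\bf Key words and phrases}: volume function; Steiner formula; distance to boundary; polynomial reach; identifiability.}

\section{Introduction}

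\head{Some background: distance data and polynomial volume}

Let $S\subset{\mathbb R}^d$ be compact and non-empty. We write $\D(x,S)$ for the distance from $x$ to $S$, $B(S,r)=\{x:\D(x,S)\leq r\}$, and $V(r;S)=\mu(B(S,r))$, where $\mu$ is Lebesgue measure. Berrendero, Cholaquidis, Cuevas and Fraiman (2014) study samples of $D=\D(X,S)$, with $X$ uniform on $B(S,R)\setminus S$. The distribution function of $D$ is
\begin{equation}\label{law}
{\mathbb P}(D\leq r)=\frac{V(r;S)-\mu(S)}{V(R;S)-\mu(S)},\qquad 0\leq r\leq R.
\end{equation}
For $d=3$ they assume that, on $[0,R]$,
\begin{equation}\label{pv}
V(r;S)=\mu(S)+L_0r+Mr^2+4\pi r^3/3,
\end{equation}
and they estimate $L_0$ and $M$ at the parametric rate. The assumption holds for convex sets by Steiner's formula, and for sets with reach at least $R$ and Euler characteristic $\chi=1$ by Federer (1959). They ask what the other sets with polynomial volume look like. The same assumption was later used with inner samples by Cuevas and Pateiro-L\'opez (2018) and Cholaquidis, Cuevas and Moreno (2023). Cholaquidis (2026) describes the volume functions, near $r=0$, of simply connected planar domains with corners. He finds one such domain which agrees with an annulus at all small radii.

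One may hope to learn more about $S$ by widening the band. The most favorable case is the class $\PV$ of compact sets in ${\mathbb R}^3$ whose volume function is a polynomial on the whole of $[0,\infty)$. Heveling, Hug and Last (2004) proved that the planar analogue of this class contains only convex sets, and gave non-convex examples, of reach zero, for $d\geq3$. Those reproduced by Berrendero et al.\ (2014) are unions of equal balls with collinear centers, such as two touching balls. They fill more than two thirds of their convex hulls.

\head{The manifold problem and the solid problem at all radii}

Berrendero et al.\ (2014) treat two situations: surfaces, for which $\mu(S)=0$, and solids. Each raises a question which those examples leave open. Must a set in $\PV$ of volume zero be planar, and more generally, must a set in $\PV$ fill a fixed fraction of its convex hull? Must a solid in $\PV$ be convex if its boundary is smooth?

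We answer both in the negative. Theorem \ref{surface} gives a non-planar surface with the volume function of a flat rectangle. It consists of finitely many $C^1$ sheets meeting along segments, so it is not a manifold. Theorem \ref{solid} gives a smooth non-convex solid for every pair of positive numbers $(L_0,M)$ with $M^2>4\pi L_0$, and this range is optimal. To our knowledge, neither kind of example was known.

\head{The structure of this paper}

Section 2 reduces the first question to a planar problem and prepares three kinds of planar cells. Section 3 assembles them into the surface. Section 4 constructs the smooth solids. The statistical consequences are in Section 5, and Section 6 has some final remarks.

\section{Some geometric preliminaries. The volume deficit}

The \emph{deficit} of a compact set $S\subset{\mathbb R}^d$ is $\Delta_S(r)=V(r;\conv S)-V(r;S)$. Kampf (2014) proved that $\Delta_S(r)=O(r^{d-3})$ as $r\to\infty$; see also Kampf and Kiderlen (2013). Since a bounded polynomial is constant, his theorem and Steiner's formula give at once the following.

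\begin{proposition}\label{hull}
A compact set $S\subset{\mathbb R}^3$ belongs to $\PV$ if and only if $\Delta_S$ is constant. In that case (\ref{pv}) holds for all $r\geq0$, with the coefficients $L_0$ and $M$ of $\conv S$.
\end{proposition}

\head{Prisms}

A non-convex planar set never has polynomial volume on $[0,\infty)$, but a prism over it may.

\begin{proposition}\label{prism}
Let $A\subset{\mathbb R}^2$ be compact and $H>0$. Then $A\times[0,H]\in\PV$ if and only if, for some $c\geq0$,
\begin{equation}\label{target}
\Delta_A(r)=c\int_0^\infty \exp\Big(-rt-\frac{H^2t^2}{4\pi}\Big)dt,\qquad r\geq0.
\end{equation}
\end{proposition}

\begin{proof}
Put $Uf(r)=\int_{-r}^rf(\sqrt{r^2-z^2})\,dz$. Slicing parallel to $A$ shows that the deficit of the prism is $H\Delta_A+U\Delta_A$. If $\omega_n$ is the volume of the unit ball of ${\mathbb R}^n$, then $U(\omega_nr^n)=\omega_{n+1}r^{n+1}$. Hence
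$$\varphi(r)=\sum_{n\geq0}(-1)^n\omega_n(r/H)^n$$
satisfies $H\varphi+U\varphi=H$. If $Hf+Uf=0$ and $|f|\leq C$ on $[0,R]$, iteration gives $|f|\leq C\omega_n(R/H)^n\to0$ there. So the deficit of the prism is constant exactly when $\Delta_A$ is a multiple of $\varphi$. Finally, $\int_0^\infty t^ne^{-H^2t^2/4\pi}dt=\pi\,n!\,\omega_nH^{-n-1}$, so the integral in (\ref{target}) equals $\pi\varphi(r)/H$.
\end{proof}

\head{Cells and their profiles}

We need a set $A$ of area zero which satisfies (\ref{target}). It will be a union of boundaries of \emph{cells}, that is, of bounded Jordan domains. A cell $G$ has \emph{profile} $p$ if
$$\mu\{z\in G:\D(z,\partial G)>r\}=\int_r^\infty(s-r)p(s)\,ds,\qquad r\geq0.$$
By the coarea formula, this says that the level curve at distance $r$ from $\partial G$ has length $\int_r^\infty p$. In a convex polygon, an edge between exterior angles $2a$ and $2a'$ shortens at the rate $\tan a+\tan a'$ as the boundary moves inwards. A triangle with perimeter $P$ and inradius $\rho$ has profile $(P/\rho)\I_{(0,\rho)}$.

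Put
$$F(a)=2(\tan a-a),\qquad e(a)=2a+4\cot(a/2),\qquad 0<a<\pi/2.$$
The quantity $F(a)$ is the classical contribution of a corner to the variation of length of parallel curves; see Cholaquidis (2026, Theorem 5.3) and the references there. That paper also prescribes the corner angle as a function of small $r$. Our first lemma uses the same idea globally, for angles which may jump.

Let $g$ be a bounded function, locally of bounded variation, defined either on $(0,\rho]$ and left continuous at $\rho$, or on $(0,\infty)$. Put $a=F^{-1}(g)$. We call $g$ \emph{admissible} if on each compact subinterval there is $c>0$ such that $g\geq c$ and
\begin{equation}\label{sigma}
d\sigma:=\tan a\,ds+s\,da\geq c\,ds.
\end{equation}
In particular, $a$ can only jump upwards. We fill in the jumps, so that $(s,a)$ runs along a locally rectifiable curve, and take differentials along this curve. In coordinates $(u,v)$, define
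$$x(s)=\int_0^s\sec a,\qquad X(s)=(x(s),0),\qquad \Gamma=X(s)+s(-\cos a,\sin a).$$
Then $d\Gamma=(\sin a,\cos a)\,d\sigma$. So $\Gamma$ is a $C^1$ curve starting at the origin, $\sigma$ is its arc length, and both coordinates increase along it. By (\ref{sigma}), $a$ is a locally Lipschitz function of $\sigma$. The curvature $\kappa=-da/d\sigma$ is positive where $\Gamma$ bends away from the axis $v=0$. We call $\Gamma$ and its mirror image in this axis the \emph{walls}.

If the domain is $(0,\rho]$, we prolong the walls along their tangents up to the line $u=x(\rho)+\rho$ and join their ends by a segment, the \emph{base}. The base has length $2\rho\cot(a(\rho)/2)$. The resulting cell is the \emph{closed channel} of $g$.

If the domain is $(0,\infty)$ and $s\sin a\to h<\infty$, the walls have finite length and end at two \emph{tips} $(u_\infty,\pm h)$. The \emph{open channel} $Z$ consists of the points with $|v|<h$ lying to the right of the walls.

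\begin{lemma}\label{channel}
(a) The closed channel has profile $\big(g+e(a(\rho))\big)\I_{(0,\rho)}$.

(b) Let $A\subset\{u\leq u_\infty\}\setminus Z$ be a compact set containing the walls of an open channel $Z$. Then
$$\mu\{z=(u,v)\in Z:\ u\leq u_\infty+r,\ \D(z,A)>r\}=\int_r^\infty(s-r)g(s)\,ds.$$
\end{lemma}

\begin{proof}
Let $z$ be a point of $\Gamma$ with parameter $s$ and abscissa $u_z$, and put $u(t)=x(t)-t\cos a(t)$. For almost every $t$,
\begin{equation}\label{disc}
\frac{d}{dt}\big(\|z-X(t)\|^2-t^2\big)=2\sec a(t)\,\big(u(t)-u_z\big).
\end{equation}
As $u$ increases, the function on the left is smallest at $t=s$, where it vanishes. So the open disc with center $X(t)$ and radius $t$ misses the walls. In case (a) it also misses the prolongations, by the same computation, and the base, because $x(t)+t$ increases. In case (b), the distances from a point of $Z$ to $A$ and to the walls agree. Indeed, if a segment from that point to a point of $A$ misses the walls, then one of the tips is closer than that point of $A$.

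Thus the normal at $z$ realizes the distance until it reaches the axis at $X(s)$. Conversely, a nearest boundary point cannot be a convex corner or a tip. Hence the part of the level curve at distance $r$ which comes from the walls consists of the points $X(s)+(s-r)(-\cos a,\pm\sin a)$ with $s\geq r$. Integrating by parts, its length is
\begin{equation}\label{length}
2\int_{s>r}\big(\tan a\,ds+(s-r)\,da\big)=\int_r^\rho g+2(\rho-r)a(\rho).
\end{equation}
In case (a), the prolongations and the base are tangent to the circle with center $X(\rho)$ and radius $\rho$. They add $4(\rho-r)\cot(a(\rho)/2)$ to this length, which proves (a).

In case (b), the right side of (\ref{length}) becomes $\int_r^\infty g+2h$, so the area in the statement has derivative $-\int_r^\infty g$. For large $r$ this area is at most $2h(r-\sqrt{r^2-h^2})$, which tends to zero.
\end{proof}

In a set of area zero, both sides of a wall contribute to the volume function. The next lemma fills the space behind a wall with small cells and bounds their contribution. Inequalities between differentials are inequalities between measures.

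\begin{lemma}\label{behind}
There are absolute constants $0<\varepsilon_0\leq1/10$ and $C_0$ with the following property. Let $0<\lambda\leq1$ and $0\leq k\leq\varepsilon_0/\sqrt\lambda$. Let $\Gamma$ be the graph of a Lipschitz function $y$ on an interval of length $\ell\geq\lambda$, with $1\leq y\leq W$, $|y'|\leq\varepsilon_0$, and $y'$ locally Lipschitz in the open interval. Suppose that
$$\kappa:=-y''(1+y'^2)^{-3/2}\leq k\,\zeta^{-1/2}\quad\mbox{a.e.},$$
where $\zeta$ is the arc length to the nearer end of $\Gamma$. Then the region between $\Gamma$ and the horizontal axis can be divided by segments into finitely many cells whose total profile $q$ vanishes on $[\lambda,\infty)$ and satisfies
$$0\leq q\leq C_0\,\ell W\lambda^{-2},\qquad dq\leq C_0\,\ell k\lambda^{-1}r^{-1/2}dr.$$
\end{lemma}

\begin{proof}
Cut the region into at most $2\ell/\lambda$ vertical columns with widths in $[\lambda/2,\lambda]$. In one column, let $P_1,P_2$ be the ends of the piece of $\Gamma$. Draw downwards from them segments of slopes $-1$ and $1$, meeting at $O$, and join $O$ to the two bottom corners. This gives a curved triangle $P_1OP_2$ and three ordinary triangles, all with inradius at most $\lambda/2$. The profile of each ordinary triangle is non-increasing and bounded by an absolute multiple of $W/\lambda$. It remains to study the curved triangle.

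Let $\sigma\in(0,\Lambda)$ be arc length from $P_1$ to $P_2$. The curvature bound remains true with $\zeta=\min(\sigma,\Lambda-\sigma)$. Let $n(\sigma)$ be the inner normal of $\Gamma$, let $n_i$ be that of $P_iO$, and let $2a_i(\sigma)$ be the angle between them. The disc tangent to $\Gamma$ at $\Gamma(\sigma)$ and to the line $P_iO$ has radius
$$c_i(\sigma)=\frac{\langle\Gamma(\sigma)-P_i,n_i\rangle}{1-\langle n(\sigma),n_i\rangle}.$$
For small $\varepsilon_0$, $a_i$ is close to $3\pi/8$. The numbers $\cot a_i$, $c_1/\sigma$ and $c_2/(\Lambda-\sigma)$ are then close to $\sqrt2-1$, and we may assume that they lie in $[0.4,0.43]$.

Put $c=\min(c_1,c_2)\leq0.43\,\zeta$. The tangent disc of radius $c$ can only meet the part of $\Gamma$ within arc length $\zeta/2$ of $\Gamma(\sigma)$. On that part $\kappa c\leq\varepsilon_0$, so $y''\geq-2\varepsilon_0/c$. The upper half of the circle has second derivative at most $-1/c$, so the disc lies in the cell. Therefore the normal at $\Gamma(\sigma)$ realizes the distance to the boundary exactly up to length $c(\sigma)$.

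Differentiation gives $c_1'=(1-\kappa c_1)\cot a_1$. On $(0,0.6\Lambda]$ we have $\kappa c_1\leq\varepsilon_0$, hence $c_1'\geq1/3$. On $[0.6\Lambda,\Lambda)$ we have $c_1>c_2$. The symmetric statements hold for $c_2$, so $c$ increases to a maximum $r_0$ and then decreases. For $r<r_0$ the set $\{c>r\}$ is an interval $(\sigma_1(r),\sigma_2(r))$. At its ends, $\zeta\geq r$ and $|\sigma_i'|\leq3$.

The level curve at distance $r<r_0$ thus consists of the parallel arc over this interval and two segments, and it shrinks to a point as $r\uparrow r_0$. Evaluate $a_i$ at $\sigma_i(r)$. The arc has length $\int_{\sigma_1}^{\sigma_2}(1-r\kappa)d\sigma$, which decreases at the rate $\tan a_1+\tan a_2+\int_{\sigma_1}^{\sigma_2}\kappa\,d\sigma$. The last integral equals $3\pi/2-2a_1-2a_2$. The segments shorten at the rates $1+\tan a_i$. So the profile is
$$\big(2+3\pi/2+F(a_1)+F(a_2)\big)\I_{(0,r_0)}.$$
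It is bounded, its only jump is downwards, and $da_i/dr=\kappa|\sigma_i'|/2\leq2kr^{-1/2}$. Summing over the columns proves the lemma.
\end{proof}

The last kind of cell has a profile which is large only on a short prescribed interval.

\begin{lemma}\label{trapezoid}
Let $0\leq s<s+\delta\leq\rho_1$ and $W\geq12\rho_1$. Some rectangle of height $W$ splits into two cells with total profile $b\,\I_{(0,s)}+t\,\I_{[s,s+\delta)}$, where $0\leq b\leq17$ and $40\rho_1/\delta\leq t\leq5W/\delta$.
\end{lemma}

\begin{proof}
Define $\alpha$ by $\cot(\alpha/2)=(W-2s-\delta)/\delta\geq10\rho_1/\delta$. Take the right trapezoid of height $W$ whose parallel sides have lengths
$$s\big(1+\tan(\pi/4-\alpha/2)\big)\quad\mbox{and}\quad(s+\delta)\big(1+\tan(\pi/4+\alpha/2)\big).$$
These differ by $W\tan\alpha$, so the oblique side makes the angle $\alpha$ with the vertical. As the boundary moves inwards, the short side disappears at $r=s$ and the remaining triangle at $r=s+\delta$. Two copies form a rectangle, with $b=8+8\sec\alpha$ and $t=4+4\tan(\pi/4+\alpha/2)+4\cot(\alpha/2)$. The bounds follow since $\alpha\leq1/5$.
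\end{proof}

\section{The manifold problem: a honeycomb with the volume function of a rectangle}

\begin{theorem}\label{surface}
There is $H>0$ such that, for every sufficiently large integer $N$, some connected finite union $A\subset{\mathbb R}^2$ of compact $C^1$ arcs has the following properties. The surface $S=A\times[0,H]$ has $\mu(S)=0$, $\mu(\conv S)>0$ and $\chi(S)\leq1-N$, and there is a flat rectangle $S_0\subset{\mathbb R}^3$ with
$$V(r;S)=V(r;S_0)\quad\mbox{for all }r\geq0.$$
In particular, $S\in\PV$.
\end{theorem}

By Proposition \ref{prism}, we need profiles which add up to $N\psi$, where
$$\psi(r)=\int_0^\infty t^2\exp\Big(-rt-\frac{H^2t^2}{4\pi}\Big)dt.$$
Open channels will supply this function for large $r$. Trapezoids will supply most of what is missing, and closed channels will correct the error of the trapezoids. Each correction creates a new error, through the cells behind its walls. We arrange that the last error is monotone. It can then be removed by a convex channel whose walls lie on the boundary of the convex hull, with no cells behind them.

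\medskip
\begin{proof}
Let $0<H\leq1$. From $r^3\psi(r)=\int_0^\infty t^2\exp(-t-H^2t^2/(4\pi r^2))\,dt$ we obtain
\begin{equation}\label{psi}
r^3\psi\uparrow2,\qquad 0\leq(r^3\psi)'\leq4r^{-3},\qquad r^3\psi(r)\geq1\ \mbox{ for }r\geq2H.
\end{equation}
Fix the absolute constants
$$g_0=F(\arctan\varepsilon_0),\qquad\rho_1=(2/g_0)^{1/3},\qquad\rho=6\rho_1,\qquad\eta=(2\rho)^{-5}/6.$$
For large $N$, let $a_*$ be the solution close to $\pi/2$ of $F(a_*)+e(a_*)=N\eta$. Put $W=2\rho\cot(a_*/2)$, so that $2\rho\leq W\leq3\rho$. Steps 1 to 3 produce rectangles of height $W$.

\smallskip
\emph{Step 1: the open channels.} In this step $C$ denotes absolute constants, independent in particular of $H$. Put
$$g=\min\{g_0,\ \psi-\eta\I_{(0,\rho)}\},\qquad a=F^{-1}(g),\qquad\tau=\tan a\leq\varepsilon_0.$$
By (\ref{psi}), $g=g_0$ on $(0,2]$, and $C^{-1}\leq s\tau(s)\leq C$ for $s\geq2$. On $(0,\rho)$ we have $2\tau^3/3\geq g\geq\rho^{-3}/2$. Hence $\tau\geq1/(2\rho)$ and $3\eta\leq\tau^5/2$ there.

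Where $g=g_0$, the wall is straight and $d\sigma/ds=\tau$. At $s=\rho$, $g$ jumps upwards, which gives a circular arc of length at most $\rho$ with $\kappa<0$. Elsewhere $a'=\psi'/(2\tau^2)$, so
$$\frac{d\sigma}{ds}=\tau+sa'=\frac{2\tau^3-3g-3\eta\I_{(0,\rho)}+s^{-2}(s^3\psi)'}{2\tau^2}.$$
The series of $\arctan$ gives $\tau^5\leq2\tau^3-3g\leq6\tau^5/5$. With (\ref{psi}), this yields
$$\tau^3/4\leq d\sigma/ds\leq Cs^{-3}.$$
Thus $g$ is admissible. Also $-a'\leq\tau/s$, so $\kappa\leq4/(s\tau^2)\leq Cs$, while the arc length from the parameter $s$ to the tip is at most $Cs^{-2}$. Therefore $\kappa\leq k\zeta^{-1/2}$ along the whole wall, with an absolute constant $k$. The half-width of the channel is $h=\lim s\sin a=3^{1/3}$, and its depth is $u_\infty\leq\varepsilon_0h<1$.

Place this channel in a rectangle of width $2h$ and height $W$, opening upwards, with its tips at the upper corners. Let $\lambda\leq1$ satisfy $k\sqrt\lambda\leq\varepsilon_0$, and apply Lemma \ref{behind} under each wall. The total profile $q$ of the resulting cells vanishes on $[\lambda,\infty)$ and is at most $C_1\lambda^{-2}$, with $C_1$ absolute. Now fix $\lambda$ so small that also
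$$2C_1\lambda^{-2}+g_0+\eta\leq\lambda^{-3},$$
and fix $H=\lambda/2$. The function
\begin{equation}\label{Q}
Q:=\psi-\eta\I_{(0,\rho)}-g=(\psi-\eta-g_0)_+
\end{equation}
is Lipschitz, non-increasing and zero on $[\rho_1,\infty)$. Since $\psi\geq\lambda^{-3}$ on $(0,\lambda)$, we have $q\leq Q/2$.

We use $N$ copies of this rectangle, and put $f=N(Q-q)$. From now on $C$ denotes constants independent of $N$. On $(0,\rho_1)$,
\begin{equation}\label{f}
NQ/2\leq f\leq NQ\leq CN,\qquad df\geq-CNr^{-1/2}dr.
\end{equation}
In particular, the total variation of $f$ is at most $CN$.

\smallskip
\emph{Step 2: the trapezoids.} Let $J=\lceil N^{1/6}\rceil$ and $\delta=\rho_1/J$. For $1\leq i\leq J$, let $I_i=[(i-1)\delta,i\delta)\setminus\{0\}$ and $f_i=\inf_{I_i}f$. Let $b_i,t_i$ be given by Lemma \ref{trapezoid} with $s=(i-1)\delta$. For $i=J,J-1,\ldots,1$, define
$$n_i=\Big\lfloor\Big(f_i-\sum_{j>i}n_jb_j\Big)\Big/t_i\Big\rfloor.$$
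These integers are non-negative. Indeed, if this is known for $j>i$, then $n_j\leq f_j/t_j\leq NQ(i\delta)/(40J)$ for those $j$, and so $\sum_{j>i}n_jb_j\leq\frac{17}{40}NQ(i\delta)\leq f_i$.

We use $n_i$ copies of the $i$-th rectangle. The total profile $p$ of all these rectangles is constant on each $I_i$, with value in $(f_i-t_i,f_i]$. Hence $p\leq f$ and
\begin{equation}\label{L1}
\int_0^{\rho_1}(f-p)\leq CN\delta+5WJ\leq CN^{5/6}.
\end{equation}

\smallskip
\emph{Step 3: the closed channels.} Put $w(r)=N^{2/3}(2\sqrt{\rho_1}-\sqrt r)$. For $1\leq i\leq J$, define
$$g_i=w+(f-p)\I_{I_i}\quad\mbox{on }(0,i\delta),$$
extended to $i\delta$ by left continuity. A jump at $(i-1)\delta$ can only be upwards, so (\ref{f}) gives
$$N^{2/3}\leq g_i\leq CN,\qquad dg_i\geq-CNs^{-1/2}ds.$$
For $a=F^{-1}(g_i)$ we have $\tau=\tan a\geq N^{2/3}/2$ and $da\geq-CN\tau^{-2}s^{-1/2}ds$. For large $N$ it follows that $d\sigma\geq\tau\,ds/2$. So $g_i$ is admissible and $\kappa\leq CN^{-1}s^{-1/2}$. The arc length from the origin is $\sigma=\frac12\int_0^sg_i+sa\leq CNs$. Therefore
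\begin{equation}\label{kappa}
\kappa\leq CN^{-1/2}\sigma^{-1/2},
\end{equation}
and this also holds on the straight prolongations.

The walls of the closed channel of $g_i$ have slope at most $2N^{-2/3}$ with respect to the axis, and stay within distance $2\rho_1$ of it. The length $\ell_i=\int_0^{i\delta}\sec a+i\delta$ of the channel satisfies $1\leq\ell_i\leq\frac12\int g_i+C$. By (\ref{L1}),
$$\sum_i\ell_i\leq CJN^{2/3}+CN^{5/6}\leq CN^{5/6}.$$
Place the $i$-th channel along the horizontal midline of a rectangle of width $\ell_i$ and height $W$. Divide the regions above and below it by Lemma \ref{behind}, which applies for large $N$ by (\ref{kappa}). The total profile $q_1$ of these cells, over all $i$, vanishes on $[\lambda,\infty)$ and satisfies
$$0\leq q_1\leq CN^{5/6},\qquad dq_1\leq CN^{1/3}r^{-1/2}dr.$$
By Lemma \ref{channel}(a), the $J$ rectangles of this step have total profile $f-p+E$, where
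$$E=q_1+\sum_{i=1}^J(w+e_i)\I_{(0,i\delta)}$$
and the $e_i$ are constants in $[0,C]$. Thus $0\leq E\leq CN^{5/6}$, and $E=0$ on $[\rho_1,\infty)$. Every term of the sum is non-increasing, and the term $i=J$ has derivative $-\frac12N^{2/3}r^{-1/2}$ on $(0,\rho_1)$. This dominates $dq_1$, so $E$ is non-increasing for large $N$.

\smallskip
\emph{Step 4: the convex channel.} For large $N$, the function $g_*=F(a_*)-E$ is positive and non-decreasing on $(0,\rho]$, and $g_*(\rho)=F(a_*)$. It is therefore admissible, and its closed channel is convex. The base has length $W$ and the profile is $N\eta\I_{(0,\rho)}-E$.

Put all the rectangles of Steps 1 to 3 side by side, and attach this channel by its base to the left end of the row. Their union $K$ is convex. Let $A$ be the union of the boundaries of all the cells. Then $\partial K\setminus A$ consists of the $N$ open segments joining the tips of the open channels, so $\conv A=K$.

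A point of $B(K,r)\setminus B(A,r)$ lies in a cell or in an open channel, since for any other point the nearest point of $K$ belongs to $A$. By Lemma \ref{channel}(b), $\Delta_A(r)=\int_r^\infty(s-r)\Psi(s)\,ds$, where
$$\Psi=N(g+q)+p+(f-p+E)+(N\eta\I_{(0,\rho)}-E)=N\psi.$$
The last equality is (\ref{Q}). This is (\ref{target}) with $c=N$, so $S=A\times[0,H]\in\PV$.

\smallskip
\emph{Step 5: the remaining assertions.} The set $A$ is a connected planar graph whose bounded faces are the cells. There are at least $N$ of them, so $\chi(S)=\chi(A)\leq1-N$. Clearly $\mu(S)=0$. If $K$ has area $\alpha$ and perimeter $P$, Proposition \ref{hull} gives
$$V(r;S)=(2\alpha+PH)r+\pi(P/2+H)r^2+4\pi r^3/3.$$
A flat rectangle with sides $x,y$ has volume function $2xyr+\pi(x+y)r^2+4\pi r^3/3$. The equations $x+y=P/2+H$ and $xy=\alpha+PH/2$ have a positive solution when $(P/2-H)^2\geq4\alpha$. This holds for large $N$, since $\alpha\leq WP/2$ and $P\geq4hN$.
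\end{proof}

\section{The solid problem: smooth non-convex bodies}

A solid with $C^\infty$ boundary has positive reach, and its reach is finite unless it is convex. The next result shows that Federer's polynomial can nevertheless remain valid at all radii.

\begin{theorem}\label{solid}
Let $L_0,M>0$.

(a) If $M^2>4\pi L_0$, there is a non-convex solid of revolution $S$, bounded by a $C^\infty$ embedded sphere, which satisfies (\ref{pv}) for all $r\geq0$.

(b) If $M^2\leq4\pi L_0$, any compact set which satisfies (\ref{pv}) for all $r\geq0$ is a ball.
\end{theorem}

The solid has a waist at its equator and a dimple at each pole. Beyond the reach, the waist pushes the volume below Federer's polynomial and the dimples push it above. We make the two effects cancel.

\medskip
\begin{proof}
(b) By Proposition \ref{hull}, $L_0$ and $M$ are the coefficients of $K=\conv S$. Minkowski's inequality states that $M^2\geq4\pi L_0$ for compact convex sets, with equality only for balls and points (Schneider, 2014, Chapter 7). So $K$ is a ball and $\partial K\subset S$. Then $\Delta_S(r)=0$ for large $r$, hence for $r=0$. As $S$ is closed, $S=K$.

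(a) We draw a meridian in the quadrant $x,y\geq0$, reflect it in the $y$-axis and rotate it about the $x$-axis. Put $G(\beta)=\sec\beta+\cos\beta-2=(1-\cos\beta)^2/\cos\beta$.

\smallskip
\emph{Step 1: the two non-convex arcs.} Let $\epsilon>0$ be small. Let $\beta$ be continuous on $[1,\infty)$ and smooth on $(1,\infty)$, with $\beta(1)=0$, $(s\sin\beta)'>0$ and $s\sin\beta\to\epsilon$. The \emph{dimple} is the arc
$$\Big(x_0+\int_1^s\sec\beta-s\cos\beta,\ s\sin\beta\Big),\qquad s\geq1,$$
where $x_0$ is chosen later. Its outer normal $(\cos\beta,-\sin\beta)$ meets the $x$-axis at distance $s$. Along it $dx=\tan\beta\,dy$, so its depth is $O(\epsilon^2)$.

Let $m,\xi$ solve
\begin{equation}\label{ode}
(m^3)'=3(s+\xi)^2G(\beta),\qquad\xi'=\frac{mm'}{s+\xi},\qquad m(1)=0,\quad\xi(1)=1.
\end{equation}
The solution near $s=1$ is given explicitly in Step 2, and the system is regular once $m>0$. Put $Y^2=(s+\xi)^2-m^2$, with $Y>0$, and $\sin a=m/(s+\xi)$. These make sense because $(Y^2)'=2(s+\xi)>0$. We obtain
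\begin{equation}\label{balance}
Y'=\sec a,\qquad m=Y\tan a,\qquad m'\sin^2a=G(\beta).
\end{equation}
Since $\xi\leq1+m$ and $G(\beta)\leq C\epsilon^4s^{-4}$, we have $(m^3)'\leq C\epsilon^4s^{-2}$ as long as $m\leq1$. So, for small $\epsilon$, the solution exists for all $s$, with $m\uparrow h=O(\epsilon^{4/3})$ and $\xi\uparrow\xi_\infty\in[1,1+h]$.

The \emph{waist} is the arc
$$(s\sin a,\ Y-s\cos a)=(s\sin a,\ \xi\cos a),\qquad s\geq1.$$
It runs from $(0,1)$ to $(h,\xi_\infty)$. Both coordinates increase, because $dy=\tan a\,dx$ and
$$(s\sin a)'=\frac{\xi\sin a+sm'\cos^2a}{s+\xi}>0.$$
Its outer normal $(-\sin a,\cos a)$ meets the $y$-axis at distance $s$.

\smallskip
\emph{Step 2: smoothness at the ends.} We now specify $\beta$. Near $s=1$, prescribe $s=1+m^2$. The second equation in (\ref{ode}) becomes $d\xi/dm=m/(1+m^2+\xi)$, so $\xi$ is a smooth even function of $m$. The waist and its mirror image then form a smooth regular curve, parametrized by $m$. The first equation becomes
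$$G(\beta)=\frac{m}{2(1+m^2+\xi)^2},$$
which defines $\beta\geq0$. The right side has a non-zero derivative at $m=0$. Hence $m$ and $s$ are smooth even functions of $\beta$. The abscissa of the dimple is then smooth and even in $\beta$, and its ordinate is smooth and odd with positive derivative. So the surface is smooth at the poles.

Extend $s\sin\beta$ from a small neighborhood of $s=1$ to a smooth function with positive derivative which equals $\epsilon-1/s$ for large $s$. In the variable $t=1/s$ we have $\sin\beta=t(\epsilon-t)$, so $G(\beta)/t^4$ is smooth and positive near $t=0$. The system (\ref{ode}) reads
$$\frac{d(m^3)}{dt}=-3(1+\xi t)^2\frac{G(\beta)}{t^4},\qquad\frac{d\xi}{dt}=\frac{mt}{1+\xi t}\,\frac{dm}{dt},$$
and its solution extends smoothly across $t=0$. On the waist, $x=m/(1+\xi t)$ and $\sin a=tx$, so $dx/dt<0<da/dt$ at $t=0$. On the dimple, $dy/dt<0<d\beta/dt$ at $t=0$. Thus both arcs extend smoothly, with positive curvature, beyond their end points. The outer normals at these points are $(0,1)$ and $(1,0)$.

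Join the two end points by a convex arc. Such an arc is determined by its radius of curvature $b(\theta)$ at the normal $(\cos\theta,\sin\theta)$, $0\leq\theta\leq\pi/2$. We allow any smooth $b>0$ which agrees near $0$ and $\pi/2$ with the extensions just found and satisfies
\begin{equation}\label{b}
\int_0^{\pi/2}b\cos\theta\,d\theta=\xi_\infty-\epsilon,\qquad\int_0^{\pi/2}b\sin\theta\,d\theta\geq\frac12.
\end{equation}
This fixes $x_0$. For small $\epsilon$ the three arcs form a simple smooth meridian, which defines a non-convex solid $S$.

\smallskip
\emph{Step 3: the volume function.} The convex arc lies on the boundary of $\conv S$, so its outer normals realize the distance to $S$ at all lengths. The distance from a point to $S$ is attained in the meridian plane of that point. In this plane, the first paragraph of the proof of Lemma \ref{channel} applies to the waist and to the dimples, with $s\geq1$. So a normal with parameter $s$ realizes the distance up to length $s$. By symmetry it does not do so beyond.

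Let $\kappa_1,\kappa_2$ be the principal curvatures of $\partial S$. By the coarea formula, for almost every $r$,
$$V'(r;S)=\int_{\partial S}(1+r\kappa_1)(1+r\kappa_2)\,d{\mathcal H}^2-4\pi\big(E_1(r)+E_2(r)\big).$$
Here $4\pi E_1$ and $4\pi E_2$ are the parts of the same integral over the points with $s\leq r$ in the two halves of the waist and in the two dimples. They vanish for $r\leq1$. For $r>1$, the integrands are the signed ordinate times the signed length element of the parallel meridian:
\begin{align*}
E_1(r)&=\int_{s=1}^r\big(Y-(s-r)\cos a\big)\big(\tan a\,ds+(s-r)\,da\big),\\
E_2(r)&=\int_{s=1}^r(s-r)\sin\beta\,\big(\tan\beta\,ds+(s-r)\,d\beta\big).
\end{align*}
Integrating by parts, with $a(1)=\beta(1)=0$ and $Y'=\sec a$, we get
\begin{align*}
E_1(r)&=\int_1^r\big[Y(\tan a-a)+(r-s)(a\sec a-\sin a)\big]ds\\
&=\int_1^r(r-s)\sin^2a\,(Y\tan a)'\,ds,\\
E_2(r)&=-\int_1^r(r-s)G(\beta)\,ds.
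\end{align*}
By (\ref{balance}), $E_1+E_2=0$. Hence $S\in\PV$.

\smallskip
\emph{Step 4: the coefficients.} Let $\nu=M^2/(4\pi L_0)>1$ be the required ratio. For compact convex sets with interior points, this ratio is continuous in the Hausdorff metric. It equals $1$ for the unit ball, and it exceeds $\nu$ for a sufficiently long ellipsoid of revolution with equatorial radius $1$.

As $\epsilon\to0$, the allowed functions $b$ approximate in $L^1$ the radius of curvature of the meridian of either body. To see this, modify that radius near $0$ and $\pi/2$, and make a small correction in between to obtain (\ref{b}). The corresponding convex hulls converge to that body. So, for one small $\epsilon$, there are allowed functions $b_0$ and $b_1$ for which the ratio of $\conv S$ is below and above $\nu$. Their convex combinations are allowed, and one of them gives exactly $\nu$. By Proposition \ref{hull}, a dilate of the corresponding solid has the coefficients $L_0$ and $M$.
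\end{proof}

\section{Statistical consequences}

Suppose that $D_i=\D(X_i,S)$ is observed for $i=1,\ldots,n$. Given the past, $X_i$ is uniform on $B(S,R_i)\setminus S$, where the observer may choose $R_i>0$ in the light of $D_1,\ldots,D_{i-1}$. We use the bounded error criterion of Berrendero et al.\ (2014),
$$d_{BE}(T;\theta)={\mathbb E}\Big(\frac{|T-\theta|}{1+|T-\theta|}\Big).$$

\begin{corollary}
The following hold for every $n$ and every rule for choosing the band widths.

(a) Let $K\subset{\mathbb R}^3$ be a convex body with interior points which is not a ball. There is a smooth non-convex solid $S\in\PV$, depending only on $K$, such that the two error probabilities of any test between $K$ and $S$ add up to $1$.

(b) The same holds for any test between the surface $S$ and the rectangle $S_0$ of Theorem \ref{surface}.

(c) Every estimator $T$ satisfies $\sup_Sd_{BE}(T;\chi(S))\geq1/2$, the supremum being over the flat rectangles and the surfaces of Theorem \ref{surface}.
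\end{corollary}

\begin{proof}
By (\ref{law}) and induction on $i$, two sets with the same function $V(r;S)-\mu(S)$ give the same joint distribution of the data. This proves (b). It also proves (a), by Theorem \ref{solid}(a), since $M^2>4\pi L_0$ for $K$. For (c), recall that $|x-y|/(1+|x-y|)$ is a metric and that $\chi(S_0)-\chi(S)\geq N$. So the errors at $S$ and $S_0$ add up to at least $N/(N+1)$, and we let $N\to\infty$.
\end{proof}

\section{Some final remarks}

Within $\PV$, distance data determine the surface area and the mean width of the convex hull of $S$, and their distribution depends on nothing else. In this sense the parameters $L_0$ and $M$ estimated by Berrendero et al.\ (2014) exhaust the information in their model. Theorems \ref{surface} and \ref{solid} show how different two sets with the same parameters can be.

Slicing as in Proposition \ref{prism} shows that multiplying by a segment preserves polynomial volume. So, in every dimension $d\geq3$, the product of the surface of Theorem \ref{surface} with $[0,1]^{d-3}$ has measure zero, a convex hull with interior points, and polynomial volume at all radii. The theorem of Heveling, Hug and Last (2004) excludes this for $d=2$.

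The surface of Theorem \ref{surface} cannot be replaced by a closed $C^2$ surface. The volume function of such a surface has no quadratic term near $r=0$, whereas Proposition \ref{hull} would give $M>0$. We do not know whether $\PV$ contains a non-planar embedded surface with boundary, or whether the solids of Theorem \ref{solid} can be made real analytic.

\section*{References}

\begin{list}{}{\leftmargin .5cm\itemindent -.5cm}
\item {\sc Berrendero, J.R., Cholaquidis, A., Cuevas, A.} and {\sc Fraiman, R.} (2014). A geometrically motivated parametric model in manifold estimation. arXiv:1411.3145.

\item {\sc Cholaquidis, A.} (2026). Curved reentrant corners and polynomial parallel volume. arXiv:2607.24487.

\item {\sc Cholaquidis, A., Cuevas, A.} and {\sc Moreno, L.} (2023). On the notion of polynomial reach: a statistical application. arXiv:2307.00373.

\item {\sc Cuevas, A.} and {\sc Pateiro-L\'opez, B.} (2018). Polynomial volume estimation and its applications. \emph{J. Statist. Plann. Inference} {\bf 196}, 174--184.

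\item {\sc Federer, H.} (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.} {\bf 93}, 418--491.

\item {\sc Heveling, M., Hug, D.} and {\sc Last, G.} (2004). Does polynomial parallel volume imply convexity? \emph{Math. Ann.} {\bf 328}, 469--479.

\item {\sc Kampf, J.} (2014). Asymptotic order of the parallel volume difference in Minkowski spaces. \emph{J. Convex Anal.} {\bf 21}, 925--950.

\item {\sc Kampf, J.} and {\sc Kiderlen, M.} (2013). Large parallel volumes of finite and compact sets in $d$-dimensional Euclidean space. \emph{Doc. Math.} {\bf 18}, 275--295.

\item {\sc Schneider, R.} (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory} (2nd edition). Cambridge University Press.
\end{list}

\end{document}
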